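# The Resolution Limit of Robust Wavelet Variance Estimation for Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the wavelet variance of a Gaussian random field can be estimated, scale by scale, when a fraction $\epsilon$ of the observations is replaced by arbitrary values. If the filter at scale $\jmath$ covers about $n$ of the $N$ observations, the minimax relative error is of order $\min\{1,\sqrt{n/N}+\epsilon\sqrt{V_\jmath}/\nu_\jmath\}$, where $\nu_\jmath^2$ is the wavelet variance and $V_\jmath$ is its sum over $\jmath$ and all finer scales. The result has no logarithmic gap. It holds in every dimension, for unequal scales along the axes, and for stationary or intrinsically stationary fields whose spectral density is comparable to a decreasing profile. For white noise, scales up to $n\approx\epsilon^{-2}$ can be recovered, whereas M-estimators applied to Haar wavelet coefficients break down at $n\approx\epsilon^{-1}$. For flicker noise and the planar free field, about $\epsilon^{-2}$ octaves can be recovered. The lower bound rests on a multiscale coupling of Gaussian fields, and the upper bound on a minimum distance estimator with bounded moments.

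**Keywords and phrases:** Allan Variance, Minimax Bias, Replacement Outliers, Intrinsically Stationary Fields, Reflection Coupling.

## 1. Introduction

The Wavelet Variance (WV) splits the variability of a time series or a random field into contributions from dyadic scales (Percival, 1995; Percival and Walden, 2000; Mondal and Percival, 2012b). For the Haar filter it is proportional to the Allan variance, by which clocks and inertial sensors are characterized. It also underlies tests of isotropy (Thon et al., 2015) and the Generalized Method of Wavelet Moments (GMWM) of Guerrier et al. (2013). Much of the interest lies in the coarse scales, which reveal the slow components of a signal.

The standard estimator of the WV is an average of squares and is sensitive to outliers. Mondal and Percival (2012a) and Guerrier and Molinari (2016) therefore proposed M-estimators applied to the wavelet coefficients, and the second paper lets the number of scales grow with the sample size. These estimators have bounded influence at each fixed scale. However, one outlying observation enters as many coefficients as the filter has taps, so the protection weakens as the scale grows. This raises the question of which scales can be recovered from contaminated data by any method, and with what accuracy.

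The goal of this paper is to answer that question. For a large class of Gaussian fields, we show that the smallest attainable relative error at scale $\jmath$ is of order

$$
\min\Bigg\{1,\ \sqrt{\frac nN}+\epsilon\,\Bigg(\frac{\sum_{i\le\jmath}\nu_i^2}{\nu_\jmath^2}\Bigg)^{1/2}\Bigg\}.
$$

The cost of contamination is thus a function of the WV itself. The formula has the following consequences:

- It places a floor under the WV plot. The WV can be recovered where it is large compared with $\epsilon^2$ times its own cumulative sum, and nowhere else.
- It shows that filtering first and applying a robust method afterwards can discard most of the recoverable scales. With $\epsilon=10^{-3}$ and white noise, and ignoring constants, this approach stops at windows of $10^3$ observations while the true limit is $10^6$.
- It shows that finer scales act jointly. When the WV is flat over $j$ octaves, the unavoidable bias is $\epsilon\sqrt j$, although no single scale contributes more than order $\epsilon$.

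Section 2 sets out the model and explains the failure of coefficient-based M-estimators. Section 3 gives the minimax rate, an estimator which attains it and a fast estimator which nearly does, and relates these results to earlier work. Section 4 applies them to power-law fields and to sensor noise, and Section 5 concludes. The proofs are in the appendices.

## 2. Wavelet Variance under Contamination

Let $(X_k)$ be a random field on $\mathbb Z^D$. We use the following notation.

- $\mathcal K=\prod_{d=1}^D\{1,\dots,K_d\}$: the sampling region, with $N=|\mathcal K|$.
- $\lambda\in[-\pi,\pi]^D$: the frequency, with $|\lambda|=\max_d|\lambda_d|$. The measure $d\lambda$ has total mass one, and $\hat y(\lambda)=\sum_k y_ke^{-i\lambda\cdot k}$.
- $H$ and $G$: the transfer functions of the first-level Daubechies wavelet and scaling filters with $p$ vanishing moments, normalized by $|H|^2+|G|^2=1$. The Haar filter is the case $p=1$. We put $G_j(x)=\prod_{l=0}^{j-1}G(2^lx)$ and $H_j(x)=H(2^{j-1}x)G_{j-1}(x)$.
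- $\jmath=(j_1,\dots,j_D)\in\mathbb N_+^D$: the scale, with sides $\tau_d=2^{j_d-1}$ and volume $n=\prod_d\tau_d$. Scales are ordered coordinatewise.
- $(W_{k,\jmath})$: the wavelet coefficients, obtained by applying the filter $\prod_dH_{j_d}(\lambda_d)$ to $(X_k)$.

We say that $(X_k)$ has spectral density $f$ if the field obtained by differencing it $p$ times along every axis is centered and stationary, with spectral density $f(\lambda)\prod_d|1-e^{-i\lambda_d}|^{2p}$. This covers both stationary and intrinsically stationary fields. The WV and the cumulative WV are

$$
\nu_\jmath^2(f)=\operatorname{var}(W_{k,\jmath})=\int\prod_d|H_{j_d}(\lambda_d)|^2f(\lambda)\,d\lambda,
\qquad V_\jmath(f)=\sum_{i\le\jmath}\nu_i^2(f).
$$

The filter factors into a differencing step and an averaging step:

$$
W_{k,\jmath}=\sum_tw_tY_{k-t}. \tag{2.1}
$$

Here $(Y_k)$ is the result of applying $\prod_dH(\tau_d\lambda_d)$ to $(X_k)$, and $w$ has transfer function $\prod_dG_{j_d-1}(\lambda_d)$. The vector $w$ is supported in $\prod_d[0,(2p-1)\tau_d)$ and satisfies $\|w\|_2^2=1/n$. Whatever the scale, each observation enters at most $(2p)^D$ of the $Y_k$.

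Fix $\rho>1$ and a profile $g:(0,\pi]\to(0,\infty)$. We also write $g$ for the function $\lambda\mapsto g(|\lambda|)$. Our conditions are the following.

**(C1)** $(X_k)$ is Gaussian with spectral density in $\mathcal F=\{f\text{ even}:g\le f\le\rho g\}$.

**(C2)** $g(t)$ is nonincreasing and $t^{2p}g(t)$ is nondecreasing.

**(C3)** $K_d\ge20p\,\tau_d$ for every $d$.

Condition **(C1)** imposes no smoothness on $f$. Condition **(C2)** says that the field is not antipersistent and that the filter has enough vanishing moments. Condition **(C3)** removes a bounded number of the coarsest levels along each axis.

Throughout, $c$ and $C$ are positive constants which depend only on $(D,p,\rho)$, and $\asymp$ denotes equality up to such constants. In particular, they do not depend on $g$. The WV varies by at most a factor $\rho$ over $\mathcal F$, so in rates we write $\nu_\jmath$ and $V_\jmath$ without an argument.

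**Example 2.1.** *Let $D=p=1$. Condition **(C2)** holds for the spectral densities of white noise, flicker noise, the random walk, and AR(1) processes with nonnegative coefficient. It is preserved by sums. Our results therefore hold for all sums of such components, uniformly in their number and their parameters.*

**Example 2.2.** *In any dimension, a constant $g$ covers the spectral densities which are bounded above and away from zero. The profiles $g(t)=t^{-\alpha}$, $0\le\alpha\le2p$, cover long-memory fields, fractional Brownian surfaces and the lattice free field.*

We use the replacement model of Donoho and Huber (1983). An *$\epsilon$-contamination* of $X$ is any random vector $Z=(Z_k)_{k\in\mathcal K}$ which differs from $X$ at no more than $\epsilon N$ sites. The positions and values of the outliers may depend on $X$. The minimax risk is

$$
\mathcal R_\jmath(\epsilon)=\inf_{\hat\nu^2}\ \sup_{X,Z}\ \mathbb E\left|\frac{\hat\nu^2(Z)}{\nu_\jmath^2(f)}-1\right|,
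$$

where $X$ ranges over the fields satisfying **(C1)** and $Z$ over their $\epsilon$-contaminations.

The M-estimator of Guerrier and Molinari (2016) sets the average of $\chi(W_{k,\jmath}/\nu)$ equal to a constant $\chi_0$. For Huber and Tukey weights, $\chi(x)$ has a limit different from $\chi_0$ as $|x|\to\infty$.

**Proposition 2.1.** *Consider such an estimator with the Haar filter, and let $\epsilon\ge2^{-D}/n$. For every sample and every $A>0$, there is an $\epsilon$-contamination for which the estimating equation has no root $\nu\in(0,A]$.*

The proof is in Appendix B.6. The next section shows how much of this loss can be avoided.

## 3. Minimax Estimation of Wavelet Variance

Our main result is the following.

**Theorem 3.1.** *Under Conditions **(C1)** to **(C3)**, for all $\epsilon\in[0,1]$,*

$$
\mathcal R_\jmath(\epsilon)\asymp\min\left\{1,\ \sqrt{\frac nN}+\epsilon\,\frac{\sqrt{V_\jmath}}{\nu_\jmath}\right\}.
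$$

*The upper bound is attained by an estimator which does not depend on $\epsilon$.*

**Corollary 3.1.** *Let the sampling region, the scale, the profile $g$ and $\epsilon$ vary along any sequence satisfying **(C2)** and **(C3)**. Then $\mathcal R_\jmath(\epsilon)\to0$ if and only if $n/N\to0$ and $\epsilon^2V_\jmath/\nu_\jmath^2\to0$.*

The lower bound, proved in Appendix B.4, comes from two Gaussian fields which have different WVs but agree at most sites.

**Theorem 3.2.** *Under Conditions **(C2)** and **(C3)**, there is a spectral density $f_*$, with $0\le f_*\le g$ and $\nu_\jmath^2(f_*)\asymp\nu_\jmath^2(g)$, which has the following property. For all $0\le\theta\le\theta'$, there are Gaussian fields $X$ and $X'$ with spectral densities $g+\theta f_*$ and $g+\theta'f_*$ whose restrictions to $\mathcal K$ can be coupled so that*

$$
\frac1N\,\mathbb E\,\#\{k\in\mathcal K:X_k\ne X'_k\}\le C\big(\sqrt{\theta'}-\sqrt\theta\,\big)\frac{\nu_\jmath(g)}{\sqrt{V_\jmath(g)}}.
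$$

The proof is in Appendices B.2 and B.3. It starts from a smooth discrepancy between the two fields and passes it down through the finer scales. At each scale, the noise of that scale cancels the discrepancy in some places and enlarges it in others. In the end the discrepancy survives only on a sparse set, where it is of order $\sqrt{V_\jmath}$.

**Remark 3.1.** *Take $\theta=0$. The theorem shows that a component whose WV is of order $\epsilon^2V_\jmath$ can be inserted or removed by changing an expected fraction $\epsilon$ of the observations. The result is again exactly Gaussian, so no diagnostic for outliers can reveal the change.*

For the upper bound, we bound the $Y_k$ before the averaging step in (2.1). Clipping them at a fixed level distorts the WV by an amount which depends on the whole spectrum, while letting the level grow costs a logarithm. We therefore keep the level fixed and estimate the distortion together with the WV.

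The spectral density $f_Y$ of $(Y_k)$ is bounded by

$$
F(\lambda)=\rho\,g(|\lambda|)\prod_d|H(\tau_d\lambda_d)|^2 .
$$

Rescale the data so that $\int F=1$, which does not affect relative errors, and put $\Lambda=\sup F$. For a constant $a=a(D)\in(0,1)$ and a finitely supported real vector $v$, define

$$
\Theta_k(v)=\frac1{a\sqrt\Lambda}\sum_tv_t\sin(aY_{k-t}),\qquad
T_v(f)=\mathbb E_f\cos\Theta_k(v),\qquad T_\circ(f)=\mathbb E_f\cos Y_k .
$$

Let $\hat T_v$ and $\hat T_\circ$ be the corresponding averages over $k\in\mathcal K'$, computed from $Z$. Appendix A specifies $a$, the set $\mathcal K'$, and a measure $\Omega$ of mass at most 2 on vectors $v$. The estimator is $\hat\nu_\jmath^2=\nu_\jmath^2(\hat f)$, where

$$
\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\left\{|\hat T_\circ-T_\circ(f)|+\int|\hat T_v-T_v(f)|\,\Omega(dv)\right\}. \tag{3.1}
$$

Both the criterion and $\nu_\jmath^2(f)$ are continuous functions of finitely many autocovariances of $(Y_k)$, and these range over a compact set. A measurable minimizer therefore exists. The measure $\Omega$ plays the role of the weighting matrix in the GMWM.

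**Theorem 3.3.** *Under Conditions **(C1)** to **(C3)**, for every $\epsilon$-contamination,*

$$
\mathbb E\left|\frac{\hat\nu_\jmath^2}{\nu_\jmath^2(f)}-1\right|\le C\min\left\{1,\ \sqrt{\frac nN}+\epsilon\,\frac{\sqrt{V_\jmath}}{\nu_\jmath}\right\}.
$$

The proof is in Appendix B.5. The estimator (3.1) uses $g$ and is not designed for speed, so we also give a simple alternative. Let $b=\lfloor(2p)^D\epsilon N\rfloor$. Compute the $Y_k$ from $Z$, clip them at the $(2b+1)$-th largest of their absolute values, and call the result $\check Y_k$. Put

$$
\check\nu_\jmath=\sqrt{\frac\pi2}\ \frac1{|\mathcal K'|}\sum_{k\in\mathcal K'}\Big|\sum_tw_t\check Y_{k-t}\Big| .
$$

This takes $O(N\log N)$ operations and requires no knowledge of the spectrum.

**Proposition 3.1.** *Under Conditions **(C1)** to **(C3)**, for $0<\epsilon\le(4p)^{-D}/4$ and every $\epsilon$-contamination,*

$$
\mathbb E\left|\frac{\check\nu_\jmath}{\nu_\jmath(f)}-1\right|\le C\left(\sqrt{\frac nN}+\epsilon\sqrt{\log(e/\epsilon)}\,\frac{\sqrt{V_\jmath}}{\nu_\jmath}\right).
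$$

The proof is in Appendix B.6.

### *3.1. Comparison with existing results*

Mondal and Percival (2012a), Guerrier and Molinari (2016) and Guerrier et al. (2022) study the influence and the limiting distribution of M-estimators of the WV. Kouamo et al. (2013) and Lakmini and Vidakovic (2026) use robust summaries of wavelet coefficients to estimate scaling exponents. These works do not give risk bounds which are uniform over scales for a positive fraction of outlying observations, and we know of no earlier minimax lower bound for the WV under contamination.

The mechanism behind Proposition 2.1 is the propagation of outliers described by Alqallaf et al. (2009). Guerrier and Molinari (2016) observed in simulations that outliers matter less at the coarsest scales. Theorem 3.1 shows that the worst case behaves in the opposite way for stationary power-law fields.

For independent data, rates of the form $N^{-1/2}+\epsilon$ go back to Huber (1964); see also Chen et al. (2018). Theorem 3.1 gives this rate at the finest scale. The cost in Theorem 3.2 is a finite-sample form of Ornstein's $\bar d$ distance, and distances of this kind were brought into robust time series analysis by Papantoni-Kazakos and Gray (1979).

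Several of our tools are borrowed. Reflection coupling is classical (Lindvall and Rogers, 1986). For the free field, related couplings follow from the sign-cluster symmetry in Lupu (2016), which relies on a Markov structure that we do not assume. Placing a robust step inside a wavelet transform is an idea of Bruce et al. (1994) and Donoho and Yu (2000). The estimator (3.1) follows the minimum distance principle (Donoho and Liu, 1988), and $\check\nu_\jmath$ is modelled on the truncated mean of Lugosi and Mendelson (2021). Issartel and Roueff (2026) use bounded transformations to remove logarithmic losses in spectral estimation under local privacy. The new ingredients here are the multiscale coupling of Lemma B.2 and the contraction argument of Lemma B.3.

## 4. Applications

The orders of magnitude in this section follow from Lemma B.1.

### *4.1. Power-law fields*

Let $g(t)=t^{-\alpha}$, and consider the diagonal scales $\jmath=(j,\dots,j)$, with side $\tau=2^{j-1}$. Then $\nu_\jmath^2\asymp\tau^{\alpha-D}$, and there are three regimes. The last column gives the scale at which the contamination term reaches order one, and constants may now depend on $\alpha$.

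| Exponent | $V_\jmath$ | Contamination term | Resolution limit |
|---|---|---|---|
| $0\le\alpha<D$ | $1$ | $\epsilon\,\tau^{(D-\alpha)/2}$ | $\tau\approx\epsilon^{-2/(D-\alpha)}$ |
| $\alpha=D$ | $j$ | $\epsilon\sqrt j$ | $j\approx\epsilon^{-2}$ |
| $D<\alpha\le2p$ | $\tau^{\alpha-D}$ | $\epsilon$ | none |

In every regime, the M-estimator of Proposition 2.1 has broken down by $\tau\approx\epsilon^{-1/D}$.

Away from the diagonal, the contamination term is that of the shortest side multiplied by $(n/\min_d\tau_d^D)^{1/2}$. For the planar free field and $j_1\le j_2$, it is $\epsilon\sqrt{j_1}\,2^{(j_2-j_1)/2}$. Only a band around the diagonal of the WV matrix can therefore be recovered. This matters for tests of isotropy, which compare off-diagonal entries.

### *4.2. Inertial sensor noise*

Consider unit white noise plus a random walk with innovation variance $\gamma^2\le1$. Then $\nu_j^2\asymp1/\tau+\gamma^2\tau$ and $V_j\asymp1+\gamma^2\tau$, so the contamination term is of order

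$$
\epsilon\left(1+\min\left\{\sqrt\tau,\ \frac1{\gamma\sqrt\tau}\right\}\right).
$$

If $\gamma\ll\epsilon^2\ll1$, the scales between $\epsilon^{-2}$ and $\epsilon^2/\gamma^2$ cannot be recovered from a record of any length. Both finer and coarser scales can be. The lost scales surround the minimum of the Allan variance curve, which is the part used to read off the bias instability of a sensor.

## 5. Conclusion

We have found the minimax rate for estimating the WV of a contaminated Gaussian field at each scale. The effect of outliers is governed by the ratio of the cumulative WV to the WV, and the optimal rate is reached by bounding the data after differencing and before averaging.

Three questions remain open. Our lower bound uses outliers whose positions depend on the data, and the rate may be smaller when they do not. Antipersistent fields are excluded by Condition **(C2)**. Finally, we do not know whether a fast estimator which adapts to $g$ can avoid the logarithm in Proposition 3.1.

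## Appendix A: Choice of the weighting measure

Let $\ell_d$ be the smallest power of two which is at least $(2p-1)\tau_d$, and put $\ell_d^{(q)}=\max(1,2^{-q}\ell_d)$. Let $\mathcal K'$ be the set of $k$ such that $Y_{k-t}$ can be computed from the sample for all $t\in\prod_d[0,2\ell_d)$. Since $\ell_d<4p\tau_d$, Condition **(C3)** gives $|\mathcal K'|\ge2^{-D}N$.

A *test vector of order $q$* is a real vector $v$ with $\|v\|_2\le1$, recorded together with two lattice boxes $R,R'$ which cover its support. The boxes must have sides $\ell_d^{(q)}$ and lie in $\prod_d[0,2\ell_d-\ell_d^{(q+1)})$. Every test vector satisfies $\|v\|_1\le C\sqrt n$, and $v_0=\sqrt n\,w$ is a test vector of order zero.

For an even real function $\Delta$ on $\mathbb Z^D$, write $x^T\Delta y=\sum_{s,t}x_s\Delta(s-t)y_t$. Let $x_I$ denote the restriction of $x$ to a set $I$, and put $J=2\cdot4^D$.

**Lemma A.1.** *Let $R,R'$ be the boxes of a test vector of order $q$. There is a partition of $R\cup R'$ into at most $J$ sets $I$, and for each $\lambda$ a measure $\kappa_\lambda$ of mass at most $8\cdot3^DJ^2$ on test vectors of order $q+1$, such that*

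$$
|x^T\Delta y|\le\int\Big(\sum_I|\hat x_I(\lambda)|\Big)\Big(\sum_I|\hat y_I(\lambda)|\Big)\Big(\int|v^T\Delta v|\,\kappa_\lambda(dv)\Big)d\lambda
$$

*for all even $\Delta$ and all real $x,y$ supported in $R\cup R'$.*

*Proof.* Tile $R$ and $R'$ by cells with sides $\ell_d^{(q+2)}$, and assign each site to one cell which contains it. This gives the partition. Take two cells $I,I'$ with lower corners $o,o'$, and put

$$
\eta(h)=\prod_d\Big[2\big(1-|h_d|/\ell_d^{(q+1)}\big)_+-\big(1-|h_d|/\ell_d^{(q+2)}\big)_+\Big],\qquad
\tilde\Delta(\lambda)=\sum_h\eta(h)\Delta(o-o'+h)e^{i\lambda\cdot h}.
$$

We have $\eta(h)=1$ whenever $|h_d|<\ell_d^{(q+2)}$ for all $d$. Fourier inversion then gives

$$
|x_I^T\Delta y_{I'}|\le\int|\hat x_I|\,|\hat y_{I'}|\,|\tilde\Delta|\,d\lambda .
$$

Expanding the product writes $\tilde\Delta(\lambda)$ as a linear combination of terms $z^T\Delta\bar z'$, with coefficients whose absolute values sum to $3^D$. Here $z$ and $z'$ are the unit vectors

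$$
z_s=|Q|^{-1/2}e^{i\lambda\cdot(s-o)}\mathbf 1_{o+Q}(s),\qquad z'_s=|Q|^{-1/2}e^{i\lambda\cdot(s-o')}\mathbf 1_{o'+Q}(s),
$$

and $Q$ is a box with lower corner $0$ whose sides are $\ell_d^{(q+1)}$ or $\ell_d^{(q+2)}$.

Separating real and imaginary parts gives four real forms $\xi^T\Delta\xi'$ with $\|\xi\|_2,\|\xi'\|_2\le1$. Each equals $v_+^T\Delta v_+-v_-^T\Delta v_-$, where $v_\pm=(\xi\pm\xi')/2$. The boxes with corners $o,o'$ and sides $\ell_d^{(q+1)}$ extend beyond the cells by $\ell_d^{(q+1)}-\ell_d^{(q+2)}$, so $v_\pm$ are test vectors of order $q+1$. Let $\kappa_\lambda$ place the absolute values of the coefficients on these vectors, summed over all pairs of cells. □

Recall that $\int F=1$. On the frequency torus, define the measure

$$
\mathsf M=\frac{a^4}4\,\delta_0+\sum_{l\ge1}\frac{a^{4l}}{(2l)!}F^{*2l},
$$

where $F^{*2l}$ is a convolution power. Its mass is $a^4/4+\cosh(a^2)-1\le a^4$. For a test vector $v$, with the partition and measures of Lemma A.1, put

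$$
\mathcal P(v,\cdot)=2J\int\sum_I\Big(a^2|\hat v_I|^2+2a^{-2}\,|\hat v_I|^2*\mathsf M\Big)(\lambda)\ \kappa_\lambda(\cdot)\,d\lambda . \tag{A-1}
$$

This kernel has mass at most $48\cdot3^DJ^3a^2$. We choose $a^2=(96\cdot3^DJ^3)^{-1}$, so that the mass is at most $1/2$, and set

$$
\Omega=\sum_{q\ge0}\mathcal P^q(v_0,\cdot).
$$

## Appendix B: Proofs

### *B.1. Orders of magnitude*

We use these standard properties of Daubechies filters (Percival and Walden, 2000): $|H(x)|^2$ increases on $[0,\pi]$, equals $1/2$ at $\pi/2$, and is at most $C|x|^{2p}$. Put

$$
m=\min_dj_d-1,\qquad g_i=g(\pi2^{-i}),\qquad s_i^2=2^{-iD}(g_i-g_{i-1}),\qquad S_i=\sum_{l=0}^is_l^2,
$$

with $g_{-1}=0$. Condition **(C2)** gives $g_{i-1}\le g_i\le4^pg_{i-1}$ for $i\ge1$, and also

$$
\min\{1,(2^m|\lambda|/\pi)^{2p}\}\,g(|\lambda|)\le\min\{g(|\lambda|),g_m\}. \tag{B-1}
$$

**Lemma B.1.** *For $f\in\mathcal F$ we have*

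*(a) $\Lambda\asymp g_m$ and $\nu_\jmath^2\asymp g_m/n$;*

*(b) $\operatorname{var}(Y_k)\le V_\jmath(f)$ and $V_\jmath\asymp S_m\asymp\sum_{i\le m}2^{-iD}g_i$;*

*(c) $S_i\le BS_{i-1}$ for $i\ge1$, where $B=1+4^p$.*

*Proof.* (a) Use a direction with $\tau_d=2^m$ and (B-1) to get $\Lambda\le Cg_m$. By (2.1), $\nu_\jmath^2\le\Lambda/n$. For the reverse bounds, consider the band

$$
\mathcal B=\{\lambda:\pi/(2\tau_d)\le|\lambda_d|\le\pi/\tau_d\text{ for all }d\},
$$

which has measure $2^{-D}/n$. On $\mathcal B$ we have $f\ge g_m$ and $|H(\tau_d\lambda_d)|^2\ge1/2$. Also $|G_{j_d-1}(\lambda_d)|^2\ge c$, because its factors are at least $\max(1/2,1-C4^{-l})$ for $l=0,1,\dots$. Hence $\nu_\jmath^2\ge cg_m/n$.

(b) By telescoping, $\sum_{i\le j}|H_i(x)|^2=1-|G_j(x)|^2$. This lies between $|H(2^{j-1}x)|^2$ and $\min(1,C|2^jx|^{2p})$. The lower bound gives the first claim. The upper bound and (B-1) give

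$$
V_\jmath\le C\int\min(g,g_m)\,d\lambda\le C\sum_{i\le m}2^{-iD}g_i .
$$

The reverse inequality follows by applying (a) to the diagonal scales. Summation by parts shows that $S_m$ lies between this last sum and half of it.

(c) We have $s_i^2\le4^p2^{-(i-1)D}g_{i-1}\le4^pS_{i-1}$. □

### *B.2. Hiding a smooth bump*

For random vectors indexed by $\mathcal K$, let $\mathcal W(U,U')$ be the least expected number of coordinates in which they differ, over all couplings of their laws. The cost is a lower semicontinuous metric. Hence the minimum is attained, $\mathcal W$ satisfies the triangle inequality, and $\mathcal W$ is convex under mixtures (Villani, 2009, Chapters 4 and 6). Adding the same independent vector to both arguments cannot increase $\mathcal W$.

Fix the least integer $r$ with $2^r\ge8BD$; then $r\ge p+2$. For a *digit* $b\in\{0,\dots,r\}^D$, put $\beta(b)=\prod_d2^{1-r}\binom r{b_d}$, and let $\beta=0$ elsewhere. Define discrete B-splines $\phi_i$, and their translates $\phi_{i,q}=\phi_i(\cdot-2^iq)$, by $\phi_0=\mathbf 1_{\{0\}}$ and

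$$
\phi_{i,q}=\sum_b\beta(b)\,\phi_{i-1,2q+b}. \tag{B-2}
$$

Then $\hat\phi_i=2^{iD}u_i^r$, where $u_i$ is the Fourier transform of the uniform distribution on $\{0,\dots,2^i-1\}^D$. In particular $\sum_x\phi_i(x)=2^{iD}$, and

$$
|u_i(\lambda)|\le\min\{1,\pi/(2^i|\lambda|)\}. \tag{B-3}
$$

Call $b$ *central* if $1\le b_d\le r-1$ for all $d$. With $c_*=(2^{1-r}/(r-1)!)^D$, we have

$$
b\text{ central and }\phi_{i-1,2q+b}(x)>0\quad\Longrightarrow\quad\phi_{i,q}(x)\ge c_* . \tag{B-4}
$$

Indeed, each coordinate of $x-2^iq$ then lies in $[2^{i-1},r(2^i-1)-2^{i-1}]$. The one-dimensional spline is symmetric and unimodal on $[0,r(2^i-1)]$. Its value at $2^{i-1}$ is $2^{i(1-r)}\binom{2^{i-1}+r-1}{r-1}\ge2^{1-r}/(r-1)!$.

**Lemma B.2.** *Let $X^0$ be a centered stationary Gaussian field with spectral density $\min(g,g_m)$. For all $\mu\in\mathbb R$ and $z\in\mathbb Z^D$,*

$$
\mathcal W\big(X^0,\ X^0+\mu\phi_m(\cdot-z)\big)\le C\,\frac{|\mu|\,2^{mD}}{\sqrt{S_m}} .
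$$

*Proof.* By symmetry we may take $\mu>0$.

*Step 1: reduction to a spline field.* Let

$$
U=\sum_{i=0}^m\sum_q\xi_{i,q}\phi_{i,q},
$$

where the $\xi_{i,q}\sim\mathcal N(0,s_i^2)$ are independent. The inner sum runs over the finitely many indices reached from $\phi_{m,0}$ by iterating (B-2).

The spline $\phi_i$ is the convolution of the indicator of $\{0,\dots,2^i-1\}^D$ with a kernel whose transform is $u_i^{r-1}$. The translates of this cube by $2^iq$ tile $\mathbb Z^D$. For finitely supported $y$, the Cauchy–Schwarz inequality on each cube therefore gives

$$
\sum_q\langle y,\phi_{i,q}\rangle^2\le2^{iD}\int|\hat y|^2|u_i|^{2r-2}d\lambda .
$$

Consequently,

$$
\operatorname{var}\langle y,U\rangle\le\int|\hat y|^2\sum_{i\le m}(g_i-g_{i-1})|u_i|^{2r-2}d\lambda .
$$

The inner sum is at most $g_m$. If $\pi2^{-l-1}<|\lambda|\le\pi2^{-l}$, then by (B-3) it is also at most

$$
g_l+g_l\sum_{i>l}4^{p(i-l)}4^{-(r-1)(i-l-1)}\le C_1\,g(|\lambda|),\qquad C_1=1+2\cdot4^p .
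$$

Thus, on $\mathcal K$, the field $X^0$ has the law of $C_1^{-1/2}U(\cdot-z)$ plus an independent Gaussian vector. It suffices to couple $U$ and $U+\mu\phi_m$ with at most $C\mu2^{mD}/\sqrt{S_m}$ disagreements in expectation.

*Step 2: the coupling.* Realize the $\xi_{i,q}$ as the terminal values of independent Brownian motions $\xi_{i,q}(t)$, $0\le t\le s_i^2$. We run the levels one after another, from $i=m$ down to $i=0$, and maintain nonnegative coefficients $y_q$.

Level $m$ starts with $y_0=\mu$. During level $i$, the coefficient $y_q$ follows $y_q(0)-2\xi_{i,q}(t)$ until it reaches zero, and then stays at zero. When level $i\ge1$ ends, level $i-1$ starts with the coefficients $\sum_q\beta(q'-2q)y_q$.

Put $\xi'_{i,q}(t)=\xi_{i,q}(t)+y_q(t)-y_q(0)$. By the reflection principle, these are independent Brownian motions, conditionally on the earlier levels. The field $U'$ built from their terminal values therefore has the law of $U$.

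Let $M(x)=\sum_qy_q\phi_{i,q}(x)$ during level $i$. By (B-2), this does not change on passing from one level to the next. For each $x$ it is a continuous nonnegative martingale. During level $i$, its quadratic variation grows at the rate

$$
4\sum_q\phi_{i,q}(x)^2\,\mathbf 1\{y_q>0\}. \tag{B-5}
$$

Its final value is $M_{\rm end}=\mu\phi_m+U'-U$. We must therefore bound $\sum_x\mathbb P(M_{\rm end}(x)>0)$.

*Step 3: grouping the levels.* For $h\ge1$, let

$$
I_h=\{0\le i\le m:\ S_mB^{-2h}<S_i\le S_mB^{-2h+2}\},
$$

and let $I_{h_*}$ be the group which contains level $0$. By Lemma B.1(c), for $h\le h_*$ the top level of $I_h$ has $S_i>S_mB^{-2h+1}$. It follows that

$$
\sum_{i\in I_h}s_i^2\ge S_mB^{-2h}\quad(h<h_*),\qquad s_0^2>S_mB^{-2h_*}. \tag{B-6}
$$

Put $\vartheta_h=c_*^2S_mB^{-2h}$. Call group $h$ *slow at $x$* if $M(x)$ gains quadratic variation less than $\vartheta_h$ during that group. Let $E_h(x)$ be the event that groups $1,\dots,h-1$ are all slow at $x$, and let $M_h(x)$ be the value of $M(x)$ when group $h$ starts.

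If $M_{\rm end}(x)>0$, then $M(x)$ has never been zero. Moreover, group $h_*$ is not slow at $x$, because level $0$ contributes $4s_0^2$. We decompose according to the first group which is not slow.

A continuous martingale is a time-changed Brownian motion. A Brownian motion started at $y$ stays positive for a time $\vartheta$ with probability at most $y/\sqrt\vartheta$. Hence

$$
\mathbb P(M_{\rm end}(x)>0)\le\sum_{h\le h_*}\vartheta_h^{-1/2}\,\mathbb E\big[M_h(x)\mathbf 1_{E_h(x)}\big]. \tag{B-7}
$$

*Step 4: slow groups carry little mass.* Fix $h$, and let $i$ be the top level of $I_h$. A *path* $\gamma=(b_m,\dots,b_{i+1})$ of digits determines indices $q_m=0$ and $q_{l-1}=2q_l+b_l$.

Let $A_{l,q}$ be the ratio of the final to the initial value of $y_q$ during level $l$, with $A_{l,q}=1$ if the initial value is zero. Its conditional mean given the earlier levels is one. Put

$$
y_\gamma=\mu\prod_{l>i}\beta(b_l)A_{l,q_l}.
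$$

By induction over the levels,

$$
M_h(x)=\sum_\gamma y_\gamma\,\phi_{i,q_i}(x),\qquad\mathbb E\,y_\gamma=\mu\prod_{l>i}\beta(b_l).
$$

If $y_\gamma>0$, then $y_{q_l}$ was positive throughout level $l$, for every $l>i$.

Call $\gamma$ *bad* if, in each of the groups $1,\dots,h-1$, the levels with a central digit carry less than half of the group's sum of $s_l^2$. Suppose that $\gamma$ is not bad and that $y_\gamma\phi_{i,q_i}(x)>0$. By (B-2), $\phi_{l,q_l}(x)>0$ for all $l\ge i$. Then (B-4), (B-5) and (B-6) show that one of these groups is not slow at $x$.

On $E_h(x)$, therefore, only bad paths contribute to $M_h(x)$. Summing over $x$ gives

$$
\sum_x\mathbb E\big[M_h(x)\mathbf 1_{E_h(x)}\big]\le\mu\,2^{mD}\sum_{\gamma\text{ bad}}\ \prod_{l>i}2^{-D}\beta(b_l).
$$

The last sum is the probability that a path is bad when its digits are independent with binomial$(r,1/2)$ coordinates. Such a digit fails to be central with probability at most $D2^{1-r}$. By Markov's inequality and independence between groups, the sum is at most $(D2^{2-r})^{h-1}\le(2B)^{-(h-1)}$.

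Substituting in (B-7),

$$
\sum_x\mathbb P(M_{\rm end}(x)>0)\le\frac{\mu2^{mD}}{c_*\sqrt{S_m}}\sum_{h\ge1}B^h(2B)^{-(h-1)}=\frac{2B\,\mu2^{mD}}{c_*\sqrt{S_m}} .
$$

□

### *B.3. Proof of Theorem 3.2*

*Proof.* Let $u_*$ be the Fourier transform of the uniform distribution on $\prod_d\{0,\dots,\tau_d-1\}$, and put

$$
f_*=g_m|u_m|^{2r}|u_*|^2 .
$$

By (B-3) and **(C2)**,

$$
f_*\le g_m|u_m|^{2r}\le g. \tag{B-8}
$$

On the band $\mathcal B$, both $|u_m|$ and $|u_*|$ are at least $(2/\pi)^D$. The proof of Lemma B.1(a) then gives $\nu_\jmath^2(f_*)\asymp g_m/n$.

Let $\zeta$ be a centered stationary Gaussian field with spectral density $g_m|u_*|^2$, and so with variance $g_m/n$. Then $2^{-mD}\phi_m*\zeta$ has spectral density $f_*$. Let $X^1$ be Gaussian with spectral density $g-\min(g,g_m)$. Such a field is obtained by summing a stationary field $p$ times along each axis. With $X^0$, $X^1$ and $\zeta$ independent, the field

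$$
X^{(\theta)}=X^0+X^1+\sqrt\theta\,2^{-mD}\sum_z\zeta_z\phi_m(\cdot-z)
$$

has spectral density $g+\theta f_*$. On $\mathcal K$, only the $z$ in a box $\mathcal K^+$ with at most $(r+1)^DN$ sites contribute.

The function $y\mapsto\mathcal W(X^0,X^0+y)$ is subadditive, by the triangle inequality and translation invariance. Condition on $(X^1,\zeta)$, apply Lemma B.2 to each $z\in\mathcal K^+$, and use convexity. This gives

$$
\mathcal W\big(X^{(\theta)},X^{(\theta')}\big)\le C\big(\sqrt{\theta'}-\sqrt\theta\,\big)\sum_{z\in\mathcal K^+}\frac{\mathbb E|\zeta_z|}{\sqrt{S_m}}
\le C\big(\sqrt{\theta'}-\sqrt\theta\,\big)N\sqrt{\frac{g_m}{nS_m}} .
$$

Lemma B.1 concludes the proof. □

### *B.4. Lower bound in Theorem 3.1*

*Proof.* Let $\theta=(\rho-1)/2$ and $\theta'=(1+\delta)\theta$, with $\delta\in(0,1]$. Both $g+\theta f_*$ and $g+\theta'f_*$ belong to $\mathcal F$, and their WVs differ by at least $c\delta\nu_\jmath^2$. Suppose that the observed samples under the two hypotheses can be coupled to coincide with probability at least $1/2$. The triangle inequality on that event then gives $\mathcal R_\jmath(\epsilon)\ge c\delta$. We construct two such couplings.

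*Contamination.* Let $\epsilon>0$ and $\delta=\min\{1,c\,\epsilon\sqrt{V_\jmath}/\nu_\jmath\}$, with $c$ small. Theorem 3.2 gives $X$ and $X'$ with at most $\epsilon N/2$ disagreements in expectation. Under the first hypothesis, set $Z=X'$ if there are at most $\epsilon N$ disagreements, and $Z=X$ otherwise. Under the second, observe $X'$ itself. By Markov's inequality, the two samples coincide with probability at least $1/2$.

*Sampling.* Now use no contamination. By (B-8), a field with spectral density $g+\theta f_*$ can be written as

$$
2^{-mD}\phi_m*\big(\sqrt{g_m}\,\xi+\sqrt\theta\,\zeta\big)+X^2,
$$

where $\xi$ is standard white noise, $X^2$ has spectral density $g-g_m|u_m|^{2r}$, and the three fields are independent. On $\mathcal K^+$, the field in parentheses has covariance $g_m(\mathrm{Id}+\theta\Gamma)$, where $\Gamma$ is the covariance matrix associated with $|u_*|^2$.

By data processing and the inequality $x-\log(1+x)\le x^2/2$ for $x\ge0$, the Kullback–Leibler divergence of the second hypothesis from the first is at most

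$$
\tfrac14\theta^2\delta^2\operatorname{tr}\Gamma^2\le C\delta^2N\int|u_*|^4d\lambda\le C\delta^2N/n .
$$

For $\delta=c\sqrt{n/N}$, Pinsker's inequality bounds the total variation distance by $1/2$.

The larger of the two resulting bounds has the stated order. □

### *B.5. Proof of Theorem 3.3*

We use two standard facts about centered Gaussian vectors. First, if the covariance of $Y$ is at most $\Lambda\,\mathrm{Id}$ and $\Phi$ is Lipschitz, the Poincaré inequality states that

$$
\operatorname{var}\Phi(Y)\le\Lambda\,\mathbb E\|\nabla\Phi(Y)\|_2^2 . \tag{B-9}
$$

Second, if $Y$ has covariance $\Sigma+u\Delta$ and $\Phi$ has bounded derivatives of order up to two, the Gaussian interpolation formula states that

$$
\frac d{du}\mathbb E\,\Phi(Y)=\frac12\sum_{s,t}\Delta_{st}\,\mathbb E\,\partial_s\partial_t\Phi(Y). \tag{B-10}
$$

The data are scaled so that $\int F=1$. Thus $\operatorname{var}(Y_k)\le1$, and (B-9) applies to $(Y_k)$ for every $f\in\mathcal F$.

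**Lemma B.3.** *For all $f,f'\in\mathcal F$,*

$$
|\nu_\jmath^2(f')-\nu_\jmath^2(f)|\le\frac{16\Lambda}n\left\{|T_\circ(f')-T_\circ(f)|+\int|T_v(f')-T_v(f)|\,\Omega(dv)\right\}.
$$

*Proof.* Let $\Delta$ be the autocovariance of $(Y_k)$ under $f'$ minus that under $f$. For a test vector $v$, put $e(v)=|v^T\Delta v|/\Lambda$. Then $e(v)\le1$ and $e(v_0)=n|\nu_\jmath^2(f')-\nu_\jmath^2(f)|/\Lambda$.

Write $\mathbb E_u$ for the expectation under $(1-u)f+uf'\in\mathcal F$. Put $\Theta=\Theta_0(v)$ and $x_t=v_t\{1-\cos(aY_{-t})\}$. Formula (B-10) gives

$$
T_v(f')-T_v(f)=\int_0^1\left\{-\frac1{2\Lambda}\mathbb E_u\big[(v-x)^T\Delta(v-x)\cos\Theta\big]+\frac{a^2}2\Delta(0)\,\mathbb E_u[\Theta\sin\Theta]\right\}du .
$$

The variable $\Theta$ is centered, and (B-9) gives $\mathbb E_u\Theta^2\le1$. Hence $\mathbb E_u\cos\Theta\ge1/2$ and $|\mathbb E_u[\Theta\sin\Theta]|\le1$. Isolating the term in $v^T\Delta v$, we obtain

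$$
e(v)\le4|T_v(f')-T_v(f)|+2|\Delta(0)|+\frac2\Lambda\int_0^1\mathbb E_u\big(2|v^T\Delta x|+|x^T\Delta x|\big)du . \tag{B-11}
$$

Since $T_\circ=\exp(-\operatorname{var}(Y_k)/2)$ and the variance is at most one, $|\Delta(0)|\le4|T_\circ(f')-T_\circ(f)|$.

We next bound the last term of (B-11). If $\gamma$ is the autocovariance of $(Y_k)$ under $\mathbb E_u$, then

$$
\mathbb E_u\big[(1-\cos aY_s)(1-\cos aY_t)\big]=\big(1-e^{-a^2\gamma(0)/2}\big)^2+e^{-a^2\gamma(0)}\sum_{l\ge1}\frac{a^{4l}\gamma(s-t)^{2l}}{(2l)!}.
$$

Because $f_Y\le F$ and $\gamma(0)\le1$, this is the Fourier transform of a symmetric measure which is dominated by $\mathsf M$. Therefore $\mathbb E_u|\hat x_I|^2\le|\hat v_I|^2*\mathsf M$ for every set $I$.

Apply Lemma A.1, and write $P=\sum_I|\hat v_I|$ and $Q=\sum_I|\hat x_I|$. We have

$$
2PQ+Q^2\le a^2P^2+2a^{-2}Q^2\le J\sum_I\big(a^2|\hat v_I|^2+2a^{-2}|\hat x_I|^2\big).
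$$

By (A-1), the last term of (B-11) is thus at most $\int e(v')\,\mathcal P(v,dv')$. Every test vector therefore satisfies

$$
e(v)\le4|T_v(f')-T_v(f)|+8|T_\circ(f')-T_\circ(f)|+\int e(v')\,\mathcal P(v,dv').
$$

Iterate this inequality, starting from $v_0$. After $q$ steps the remainder is at most $2^{-q}$, and $\Omega$ has mass at most 2. Letting $q\to\infty$ proves the lemma. □

*Proof of Theorem 3.3.* Let $\hat d(f)$ be the criterion in (3.1), evaluated at the true $f$. By Lemma B.3, the triangle inequality and Lemma B.1(a),

$$
\left|\frac{\hat\nu_\jmath^2}{\nu_\jmath^2(f)}-1\right|\le C\,\hat d(f). \tag{B-12}
$$

Lemma B.1(b), applied to $\rho g$, gives $1=\int F\le CV_\jmath$. Also $\nu_\jmath^2\le\|w\|_1^2\operatorname{var}(Y_k)\le C$. Since $\Lambda\asymp n\nu_\jmath^2$, we have

$$
c\le\sqrt{n/\Lambda}\le C\sqrt{V_\jmath}/\nu_\jmath . \tag{B-13}
$$

Contamination changes at most $(2p)^D\epsilon N$ of the $Y_k$. Each change moves $\hat T_v$ by at most $2\|v\|_1/(a\sqrt\Lambda\,|\mathcal K'|)$ and $\hat T_\circ$ by at most $2/|\mathcal K'|$. By (B-13), each of these statistics moves by at most $C\epsilon\sqrt{V_\jmath}/\nu_\jmath$ in total.

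On clean data the statistics are unbiased, and they depend on at most $N$ of the $Y_k$. The partial derivatives of $\hat T_v$ are bounded by $\|v\|_1/(\sqrt\Lambda\,|\mathcal K'|)$, and those of $\hat T_\circ$ by $1/|\mathcal K'|$. By (B-9) and (B-13), each statistic has variance at most $Cn/N$.

Integrating against $\Omega$ gives

$$
\mathbb E\,\hat d(f)\le C\big(\sqrt{n/N}+\epsilon\sqrt{V_\jmath}/\nu_\jmath\big).
$$

Finally, the left side of (B-12) never exceeds $\rho$, because $\hat f\in\mathcal F$. This proves Theorem 3.3 and completes the proof of Theorem 3.1. □

### *B.6. Proofs of Propositions 2.1 and 3.1*

*Proof of Proposition 2.1.* Add $t$ to every $X_k$ for which each $k_d$ is a multiple of $2^{j_d}$. There are at most $2^{-D}N/n$ such sites. Every Haar window contains exactly one of them, so every $|W_{k,\jmath}|$ tends to infinity with $t$. The average of $\chi(W_{k,\jmath}/\nu)$ then converges to a limit different from $\chi_0$, uniformly in $\nu\in(0,A]$. □

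*Proof of Proposition 3.1.* Let $|Y|_{(1)}\ge|Y|_{(2)}\ge\cdots$ be the ordered clean values. There are more than $3b$ of them, and at most $b$ are altered. The clipping level therefore lies between $|Y|_{(3b+1)}$ and $|Y|_{(b+1)}$. Hence, for every $y>0$,

$$
\sum_k|\check Y_k-Y_k|\le3\sum_{i\le3b}|Y|_{(i)}\le9by+3\sum_k(|Y_k|-y)_+ .
$$

Take $y=\{2V_\jmath(f)\log(e/\epsilon)\}^{1/2}$. By Lemma B.1(b) and the Gaussian tail bound, the right side has expectation at most $C\epsilon N\{V_\jmath\log(e/\epsilon)\}^{1/2}$.

Since $\|w\|_1\le C$, the estimator $\check\nu_\jmath$ differs from

$$
\sqrt{\pi/2}\ |\mathcal K'|^{-1}\sum_{k\in\mathcal K'}|W_{k,\jmath}|
$$

by at most $C\epsilon\{V_\jmath\log(e/\epsilon)\}^{1/2}$ in expectation. This last statistic is unbiased for $\nu_\jmath(f)$. By (B-9), its variance is at most $C\Lambda/N\asymp\nu_\jmath^2\,n/N$. □
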